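# Output-Feedback Control of Linear Systems with Multivalued Prediction Horizons: Sharp Limits on the Rate of a Known Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictor feedback for a time-varying input delay $D$ is built on the inverse of $t-D(t)$, and therefore assumes $\dot D<1$. We determine how far this assumption can be relaxed for delays that are bounded, Lipschitz, and known a sufficiently long fixed time in advance. For $p>0$ and $q\ge1$, every stabilizable and detectable linear plant can be exponentially stabilized under every such delay with $1-q\le\dot D\le1+p$ if and only if $2/q+1/p\ge1$ and $(p,q)\ne(3,3)$. In particular, the exact symmetric bound is $|\dot D|\le3$. Up to this bound, a linear output feedback succeeds without inverting the delay. Beyond it, there are a controllable plant and a smooth periodic delay for which no input keeps the state bounded. For fully actuated plants without nonzero imaginary eigenvalues, the exact symmetric bound is $|\dot D|\le5$. For bounded, known delays of unrestricted rate, we show that stabilization is possible when the reordering depth times the largest frequency of a non-decaying mode is below $2\pi/3$, and that this constant is optimal.

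## 1. Introduction

A plant with input delay $D$ receives at time $s$ the command issued at time $\phi(s)=s-D(s)$. Predictor feedback [1–3] computes each command from the state expected at its arrival, which lies $\psi(t)=\phi^{-1}(t)-t$ ahead. Bhan, Krstić and Shi [4] recently extended this design to delayed output measurements and to approximated horizons $\psi$. Their result covers every stabilizable and detectable plant and arbitrarily long bounded delays, provided that $\dot D$ is bounded and $\sup\dot D<1$. Once $\dot D$ exceeds one, old commands are replayed. A command then has several arrival times, and $\psi$ is no longer a function.

Existing predictor results that allow $\dot D>1$ impose a smallness condition instead. The delay stays near a constant in [5, 6], and its derivative is small on average in [7]. In the other direction, timing alone can destroy controllability. This happens under pathological sampling [8], which corresponds to a discontinuous delay, and in discrete time under switching delays that deliver each command once [9]. To our knowledge, it has remained open whether a continuous, known delay needs any rate restriction, and if so which one.

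In this work, we answer that question. The obstruction is that the repeated deliveries of a command can cancel one another. Cancellation takes at least three deliveries, and a channel needs a definite speed to deliver almost every command three times. The main contributions, all for bounded delays known sufficiently far in advance, are as follows.

- *We find the exact range of delay rates under which all stabilizable and detectable plants can be stabilized.* For Lipschitz delays, the condition $\dot D<1$ can be replaced by $\dot D\le2$, by $\dot D\ge-1$, or by $|\dot D|\le3$. None of these constants can be improved by any controller (Theorem 2).
- *We find the exact range for fully actuated plants without nonzero imaginary eigenvalues.* Cancellation then takes five deliveries, and the three constants become $3$, $-2$ and $5$ (Theorem 3).
- *We give a condition with an optimal constant for delays of unrestricted rate.* It shows, together with a counterexample, that a stabilizable and detectable plant tolerates all bounded delays exactly when its eigenvalues in the closed right half-plane are real (Theorem 4 and Corollary 2).

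**Notation:** We write $|\cdot|$ and $\|\cdot\|$ for the Euclidean and operator norms, and $x^\pm=\max\{\pm x,0\}$. Inputs are locally bounded Borel functions. A trigonometric polynomial is a finite sum $\sum c_\omega e^{i\omega s}$ with arbitrary real frequencies $\omega$. An exponential polynomial is a nonzero finite sum $\sum P_\lambda(s)e^{-\lambda s}$, where the $P_\lambda$ are polynomials and $\operatorname{Re}\lambda\ge0$.

## 2. Output-feedback control design

We consider the plant of [4],
$$\dot Z(t)=AZ(t)+BU(\phi_1(t)),\qquad Y(t)=CZ(\phi_2(t)),\qquad t\ge0,\tag{1}$$
with $Z\in\mathbb R^n$, $U\in\mathbb R^m$ and $\phi_i(t)=t-D_i(t)$. We abbreviate $D=D_1$ and $\phi=\phi_1$. The shifted delay $D(\cdot+\tau)$ corresponds to $\phi^\tau(s)=\phi(s+\tau)-\tau$.

**Assumption 1.** The delays map $\mathbb R$ into $[0,\bar D]$. The delay $D_1$ is Borel and $D_2$ is Lipschitz.

**Assumption 2.** The pair $(A,B)$ is stabilizable and $(A,C)$ is detectable.

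Choose $L$ with $A-LC$ Hurwitz. Choose coordinates $Z=(Z_+,Z_-)$ in which $A=\operatorname{diag}(A_+,A_-)$, where $A_-$ is Hurwitz and $A_+$ has its spectrum in the closed right half-plane. The corresponding pair $(A_+,B_+)$ is controllable. We assume that $A_+$ is present, since otherwise $U=0$ suffices.

The design uses a period $T>\bar D$ and, for each $k\ge0$, Borel *profiles* $f_{k,1},\dots,f_{k,J}:\mathbb R\to[-1,1]$ that vanish outside $(0,T-\bar D)$. It has three stages.

1. Run an observer on the newest time stamp received, $\rho(t)=\max\{0,\max_{0\le s\le t}\phi_2(s)\}$:
$$\dot\xi=\dot\rho\,\bigl[A\xi+BU(\phi(\rho))+L(Y-C\xi)\bigr].\tag{2}$$
2. Reconstruct the present state:
$$\hat Z(t)=e^{A(t-\rho(t))}\xi(t)+\int_{\rho(t)}^te^{A(t-s)}BU(\phi(s))\,ds.\tag{3}$$
3. At time $kT$, predict the total effect of all deliveries of each profile,
$$\mathcal B_{k,j}=\int_0^Te^{-A_+s}B_+f_{k,j}(\phi^{kT}(s))\,ds,\qquad\mathcal B_k=[\mathcal B_{k,1}\ \cdots\ \mathcal B_{k,J}],\tag{4}$$
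and apply on $[kT,(k+1)T)$ the input
$$U(t)=\sum_{j=1}^Jf_{k,j}(t-kT)\,c_{k,j},\qquad c_k=-\mathcal B_k^\dagger\hat Z_+(kT).\tag{5}$$
Here $c_k$ stacks the vectors $c_{k,j}\in\mathbb R^m$, and $\dagger$ denotes the pseudoinverse.

The first two stages are those of [4] with $\rho$ in place of $\phi_2$. That a known measurement delay needs no rate bound has been noticed before, for example in [10, Remark 7]. The third stage needs $D$ a time $T$ ahead, but it never inverts $\phi$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that for some $\gamma>0$,*
$$|\mathcal B_k^\top v|\ge\gamma|v|\qquad\text{for all }v\text{ and all }k\ge0.\tag{6}$$
*Then there are $M,c,\delta>0$, depending only on the plant and on $L,\bar D,T,J,\gamma$, such that the closed loop (1)–(5) satisfies, for all $t\ge0$,*
$$\Gamma(t)\le Me^{-ct}\Gamma(0),\qquad\Gamma(t):=|Z(t)|^2+|Z(t)-\hat Z(t)|^2+\sup_{t-\bar D\le\tau\le t}|U(\tau)|^2.\tag{7}$$
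*The estimate persists if (5) uses matrices $\hat{\mathcal B}_k$ with $\|\hat{\mathcal B}_k-\mathcal B_k\|\le\delta$.*

*Proof.* The function $\rho$ is Lipschitz and nondecreasing, with $\rho(0)=0$ and $t-\bar D\le\rho(t)\le t$. It is locally constant wherever $\rho\ne\phi_2$. Hence $\xi(t)=\zeta(\rho(t))$, where $\dot\zeta=A\zeta+BU(\phi)+LC(Z-\zeta)$ and $\zeta(0)=\xi(0)$. The error $E=Z-\hat Z$ therefore equals
$$E(t)=e^{A(t-\rho(t))}e^{(A-LC)\rho(t)}E(0),$$
and decays exponentially.

Take $\delta=\gamma/(4\|e^{A_+T}\|)\le\gamma/4$. Then $\hat{\mathcal B}_k^\dagger$ is a right inverse of $\hat{\mathcal B}_k$ with norm at most $2/\gamma$. The nonzero commands of each period are delivered within that period. Thus, for $k\ge1$,
$$Z_+((k+1)T)=e^{A_+T}\Bigl[(\hat{\mathcal B}_k-\mathcal B_k)\hat{\mathcal B}_k^\dagger Z_+(kT)+\mathcal B_k\hat{\mathcal B}_k^\dagger E(kT)\Bigr].$$
For $k=0$, the input history adds a term bounded by a multiple of $\Gamma(0)^{1/2}$. The matrix acting on $Z_+(kT)$ has norm at most $1/2$, so $Z_+(kT)$, $c_k$ and $U$ decay exponentially. Variation of constants gives the same for $Z_+$ between the times $kT$, and for $Z_-$. ∎

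## 3. Cancellation under a multivalued prediction horizon

We now study when (6) can be achieved. For $p>0$ and $q\ge1$, let $\mathcal D(p,q)$ be the set of Lipschitz delays $D:\mathbb R\to[0,\bar D]$ such that, almost everywhere,
$$1-q\le\dot D\le1+p,\qquad\text{equivalently}\qquad-p\le\phi'\le q.\tag{8}$$
This set is shift invariant. By the Arzelà–Ascoli theorem, it is compact under locally uniform convergence.

As in Artstein's reduction [1], we charge the effect of every delivery to the time at which the command was issued.

**Definition 1 (Cancellation).** A delay $D$ *cancels* a continuous function $h$ if
$$\int_{\mathbb R}h(s)f(\phi(s))\,ds=0$$
for every continuous, compactly supported $f$.

In other words, the image of the measure $h(s)\,ds$ under $\phi$ is zero. The identity therefore extends to bounded Borel $f$ of compact support.

**Definition 2 (Limit).** A function $\tilde h\not\equiv0$ is a *limit* of $h$ if there are scalars $\kappa_k$ and times $\tau_k\to\infty$ such that $\kappa_kh(\cdot+\tau_k)\to\tilde h$ in $C^1$ on compact intervals.

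For instance, $e^{-\lambda s}$ is a limit of itself.

**Lemma 1.** *Every real exponential polynomial $\sum P_\lambda(s)e^{-\lambda s}$ has a limit $e^{-as}G(s)$, where $a\ge0$ and $G$ is a real trigonometric polynomial with frequencies among the $\operatorname{Im}\lambda$ and with $G(0)=\sup|G|=1$.*

*Proof.* Call the function $h$. Let $a$ be the least real part that occurs, and let $l$ be the largest degree of a $P_\lambda$ with $\operatorname{Re}\lambda=a$. As $\tau\to\infty$,
$$e^{a\tau}\tau^{-l}h(s+\tau)=e^{-as}G_0(s+\tau)+o(1)$$
in $C^1$ on compact intervals, where $G_0\not\equiv0$ is a real trigonometric polynomial. By almost periodicity, there are $\tau_k\to\infty$ with $|G_0(\tau_k)|\to\sup|G_0|$. Pass to a subsequence along which all the phases $e^{i\omega\tau_k}$ converge, and divide by $G_0(\tau_k)$. ∎

### 3.1. Profiles in the absence of cancellation

Put $h_v(s)=B_+^\top e^{-A_+^\top s}v$ for real $v$. By controllability, $h_v\not\equiv0$ when $v\ne0$.

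**Lemma 2.** *Suppose that no $D\in\mathcal D(p,q)$ cancels any $h_v$ with $v\ne0$. Then there are $T$, $\gamma>0$ and continuous profiles $f_1,\dots,f_J$, independent of $k$ and $D$, such that (6) holds for every $D\in\mathcal D(p,q)$.*

*Proof.* For each pair $(D,v)$ with $|v|=1$, some continuous, compactly supported $f$ with $|f|\le1$ gives $\int h_vf(\phi)\ne0$. This integral is continuous in $(D,v)$. By compactness, finitely many functions $f_1,\dots,f_J$ serve all pairs.

The same is true after a common translation of the $f_j$, because $\mathcal D(p,q)$ and $\{h_v:v\ne0\}$ are shift invariant. We may thus assume that the supports lie in $(0,T-\bar D)$. The continuous function $\sum_j|\int h_vf_j(\phi)|^2$ has a positive minimum $\gamma^2$ over all pairs. At the pair $(D(\cdot+kT),v)$, it equals $|\mathcal B_k^\top v|^2$. ∎

### 3.2. Counting the deliveries

Let $D\in\mathcal D(p,q)$. The area formula [11, Section 3.3] states that
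$$\int F(s)|\phi'(s)|\,ds=\int\sum_{s\in\phi^{-1}(t)}F(s)\,dt$$
for Borel $F\ge0$. It implies that almost every level $t$ is *regular*. By this we mean that $t$ has finitely many preimages $s_1<\dots<s_{N(t)}$, and that $\phi'$ exists and is nonzero at each of them.

Since $\phi(s)\to\pm\infty$ as $s\to\pm\infty$, the number $N(t)$ is odd and the slopes have signs $+,-,\dots,+$. The weights $w_j=1/|\phi'(s_j)|$ therefore satisfy $w_j\ge1/q$ for odd $j$ and $w_j\ge1/p$ for even $j$.

Let $\mu$ be the image of Lebesgue measure under $\phi$. The area formula and the inclusion $\phi^{-1}([t_0,t_1])\subset[t_0,t_1+\bar D]$ give
$$\mu\ge\Bigl(\sum_jw_j\Bigr)dt,\qquad\mu([t_0,t_1])\le t_1-t_0+\bar D.\tag{9}$$
If $D$ cancels $h$, then testing with functions $f$ that vanish off the regular levels gives
$$\sum_jw_jh(s_j)=0\qquad\text{for almost every }t.\tag{10}$$

**Lemma 3.** *Let $h$ and $\tilde h$ be exponential polynomials, with $\tilde h$ a limit of $h$, and let $r\ge1$ be an integer. Suppose that every delay in $\mathcal D(p,q)$ that cancels $h$ or $\tilde h$ has $N(t)\ge2r+1$ almost everywhere. If some delay in $\mathcal D(p,q)$ cancels $h$, then*
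$$\sigma:=\frac{r+1}{q}+\frac rp\le1.$$
*If moreover $\sigma=1$, then there are $b_1<\dots<b_{2r+1}$ such that*
$$\frac1q\sum_{j\ \mathrm{odd}}\tilde h\Bigl(b_j+\frac tq\Bigr)+\frac1p\sum_{j\ \mathrm{even}}\tilde h\Bigl(b_j-\frac tp\Bigr)=0\qquad\text{for all }t\in\mathbb R.\tag{11}$$

*Proof.* For the cancelling delay, $\sum_jw_j\ge\sigma$ almost everywhere. Applying (9) on long intervals gives $\sigma\le1$.

Let $\sigma=1$. By (9), $\mu-dt$ is a nonnegative measure of total mass at most $\bar D$. Take the times $\tau_k$ of Definition 2, and pass to a subsequence along which $\phi^{\tau_k}$ converges to some $\tilde\phi$. The limiting delay belongs to $\mathcal D(p,q)$ and cancels $\tilde h$. For continuous, compactly supported $f$,
$$\int f(\phi^{\tau_k})\,ds-\int f\,dt=\int f(t-\tau_k)\,(d\mu-dt)\longrightarrow0.$$
Hence $\tilde\phi$ preserves Lebesgue measure.

This has two consequences. First, the set $\{\tilde\phi'=0\}$ is null, because its image is null. Second, (9) gives $\sum_jw_j\le1$ almost everywhere for $\tilde\phi$. Since $\sigma=1$, almost every level of $\tilde\phi$ has exactly $2r+1$ preimages, has slopes exactly $q,-p,\dots,q$ there, and satisfies (10) for $\tilde h$. Call such levels good.

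Fix a good level $t_0$ with preimages $b_j$, and choose points $x_0<b_1<x_1<\dots<b_{2r+1}<x_{2r+1}$. The numbers $\tilde\phi(x_j)-t_0$ alternate in sign. So every good level $t_0+t$ with small $t>0$ has exactly one preimage $s_j$ in each interval $(x_{j-1},x_j)$. The part of that interval where $t_0<\tilde\phi<t_0+t$ is $(b_j,s_j)$ for odd $j$ and $(s_j,b_j)$ for even $j$. By the area formula, its length is $t/q$ or $t/p$, respectively.

Thus (10) becomes (11) for almost every small $t>0$. By analyticity, (11) holds for all $t$. ∎

### 3.3. Periodic delays with prescribed arrival times

Let $P>0$ and let $N$ be odd. We call smooth maps $s_1,\dots,s_N:[0,1]\to[0,P]$ *branches* if $s_1(0)=0$, if $(-1)^{j-1}s_j'>0$, and if their ranges follow one another from left to right with disjoint interiors.

Define $X(s_j(x))=x$. Extend $X$ continuously to $[0,P]$ by the constants $0$ or $1$ on the remaining gaps. Let $\theta$ be a smooth nondecreasing map of $[0,1]$ onto itself that is constant near both ends, and set
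$$\phi(kP+s)=(k-2)P+P\,\theta(X(s)),\qquad k\in\mathbb Z,\quad s\in[0,P].\tag{12}$$
The resulting delay is $C^\infty$ and $P$-periodic, with values in $[P,3P]$. On the $j$th range $\phi'=P\theta'/s_j'$, and on the gaps $\phi'=0$. Since $\sup\theta'$ can be arbitrarily close to one, (8) can be met whenever
$$s_j'>P/q\quad(j\text{ odd}),\qquad-s_j'>P/p\quad(j\text{ even}).\tag{13}$$

On each period, the delivered input has the form $f(X(s))$ for a bounded Borel $f$. If $H'=h$, the ranges of the branches together contribute
$$\int_0^1f(x)\,\frac{d}{dx}\sum_j(-1)^{j-1}H(s_j(x))\,dx\tag{14}$$
to the integral $\int h(s)f(X(s))\,ds$.

We say that a delay *blocks* a plant if, for zero input history and some initial state, no input gives $Z(t)\to0$. This rules out every controller, even a nonlinear one that knows the state and the entire delay.

**Lemma 4.** *Let $\lambda\ne0$ be an eigenvalue of $A$ with $\operatorname{Re}\lambda\ge0$. Suppose that five branches satisfy $s_5(1)<P$ and*
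$$\sum_{j=1}^5(-1)^{j-1}e^{-\lambda s_j(x)}=0\qquad\text{for all }x\in[0,1].\tag{15}$$
*Then the delay (12) blocks the plant, whatever $B$ is.*

*Proof.* Let $s\in[s_5(1),P]$. By (14) and (15), only the gaps contribute to $\int_0^se^{-\lambda\tau}f(X(\tau))\,d\tau$. We have $X=0$ on $[s_2(0),s_3(0)]$ and $[s_4(0),s_5(0)]$. We have $X=1$ on $[s_1(1),s_2(1)]$, $[s_3(1),s_4(1)]$ and $[s_5(1),s]$. Using (15) at $x=0$ and $x=1$, we obtain
$$\lambda\int_0^se^{-\lambda\tau}f(X(\tau))\,d\tau=f(0)-e^{-\lambda s}f(1).\tag{16}$$

Let $\ell\ne0$ be a row vector with $\ell A=\lambda\ell$. Put $z=\ell Z$ and $\chi(t)=\lambda z(t)+\ell BU(\phi(t))$. Variation of constants, (16) and induction on $k$ give
$$\chi(t)=e^{\lambda t}\chi(0)\qquad\text{for }t\in kP+[s_5(1),P].$$
On these intervals $\dot z=\chi$. With zero input history and $z(0)\ne0$, we have $\chi(0)\ne0$. The oscillation of $z$ on the $k$th interval is then a positive constant times $|e^{\lambda kP}|$, so $z$ does not converge. ∎

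## 4. Exponential stability of the closed loop and its exact limits

We say that a plant *tolerates the rates $(p,q)$* if, for each $\bar D$, there are a period $T$, profiles, and constants $M,c,\epsilon^*>0$ with the following property. The law (2)–(5) achieves (7) for all delays satisfying Assumption 1 with $D\in\mathcal D(p,q)$, even if (4) is evaluated with a Borel forecast $\hat D$ such that $\sup|\hat D-D|\le\epsilon^*$. Stages 1 and 2 use exact past values, as in [4].

Our main results are the following.

**Theorem 2.** *Let $p>0$ and $q\ge1$.*

*(a) If $2/q+1/p\ge1$ and $(p,q)\ne(3,3)$, then every plant satisfying Assumption 2 tolerates the rates $(p,q)$.*

*(b) If $2/q+1/p<1$, then there are a controllable single-input plant, a positive, $1$-periodic $C^\infty$ delay satisfying (8), a vector $v\ne0$ and a number $a>0$ such that, for every input,*
$$v^\top Z(k)=e^{ak}\,v^\top Z(0),\qquad k=0,1,2,\dots$$

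*(c) If $(p,q)=(3,3)$, then a positive, periodic, piecewise linear delay satisfying (8) blocks a controllable harmonic oscillator.*

**Theorem 3.** *Let $p>0$ and $q\ge1$. Consider the plants satisfying Assumption 2 for which $B_+$ has full row rank and $A$ has no nonzero eigenvalue on the imaginary axis.*

*(a) If $3/q+2/p\ge1$, then every such plant tolerates the rates $(p,q)$.*

*(b) If $3/q+2/p<1$, then one such plant, with $n=2$ and $B=C=I$, is blocked by a positive, periodic $C^\infty$ delay satisfying (8).*

Neither theorem restricts the size of the delay or of its variation. A symmetric bound $|\dot D|\le\nu$ with $\nu>1$ corresponds to $(p,q)=(\nu-1,\nu+1)$. A one-sided bound corresponds to leaving $p$ or $q$ arbitrary but finite. Substitution gives the following.

**Corollary 1.** *For a bounded Lipschitz input delay known sufficiently far in advance, any one condition in a row of the table suffices for exponential stabilization of all plants of that row. Each statement becomes false if its constant is relaxed.*

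| Plants | Symmetric bound | Upper bound | Lower bound |
|---|---|---|---|
| Those of Assumption 2 | $\lvert\dot D\rvert\le3$ | $\dot D\le2$ | $\dot D\ge-1$ |
| Those of Theorem 3 | $\lvert\dot D\rvert\le5$ | $\dot D\le3$ | $\dot D\ge-2$ |

*Proof of Theorems 2 and 3.* The profiles of Lemma 2 are uniformly continuous, so a small forecast error changes $\mathcal B_k$ by a small amount, uniformly in $k$ and $D$. By Theorem 1, both parts (a) follow once we show that no delay in $\mathcal D(p,q)$ cancels an $h_v$ with $v\ne0$. We do this in Steps 1 and 2. Steps 3 and 4 construct the counterexamples, and Theorem 2(c) is proved in Section 5.

**Step 1: Cancellation takes three deliveries.** Suppose that $h_v$ is cancelled. Let $h$ be a nonzero component of $h_v$, and let $\tilde h=\sum c_\lambda e^{-\lambda s}$ be its limit from Lemma 1. Both functions have at most countably many zeros. For any delay that cancels either of them, (10) therefore excludes $N(t)=1$ almost everywhere.

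Lemma 3 now applies with $r=1$. Under the hypothesis of Theorem 2(a), it forces $2/q+1/p=1$, and hence $p\ne q$. It also gives
$$\tfrac1q\tilde h(b_1+t/q)+\tfrac1q\tilde h(b_3+t/q)+\tfrac1p\tilde h(b_2-t/p)\equiv0.$$
A nonzero constant does not satisfy this identity, so $\tilde h$ contains a nonzero exponent. Among the nonzero exponents present, choose $\lambda$ of largest modulus if $p<q$, and of smallest modulus if $p>q$.

The last term contains $e^{\lambda t/p}$ with a nonzero coefficient. The first two terms contain only exponentials $e^{-\lambda't/q}$ with $|\lambda'|/q\ne|\lambda|/p$. This contradicts the linear independence of exponentials and proves Theorem 2(a).

**Step 2: Under full actuation, cancellation takes five deliveries.** Suppose again that $h_v$ is cancelled. Since $B_+^\top$ is injective, every component of $e^{-A_+^\top s}v$ is cancelled. The complex span of these components is nonzero, finite dimensional and closed under differentiation. It therefore contains $h=e^{-\lambda s}$ for some eigenvalue $\lambda$ of $A_+$. A positive function cannot be cancelled, so $\lambda=a+i\omega$ with $\omega\ne0$. By hypothesis, $a>0$.

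Consider any delay in $\mathcal D(p,q)$ that cancels $h$. Since $a>0$, dominated convergence gives $\int_{\{\phi>t\}}h=0$ for every $t$. As before, (10) excludes $N(t)=1$.

Let $t$ be a regular level that satisfies (10) and has $N(t)=3$. Then $\{\phi>t\}=(s_1,s_2)\cup(s_3,\infty)$. With $z_j=e^{-\lambda s_j}$, we get
$$z_1-z_2+z_3=0,\qquad w_1z_1+w_2z_2+w_3z_3=0.$$
Hence $(w_1+w_2)z_1+(w_2+w_3)z_3=0$. It follows that $z_3/z_1$ is real, and so is $z_2/z_1$. Thus $s_2-s_1=l\pi/\omega$ for an integer $l$.

The function $\phi(s+l\pi/\omega)-\phi(s)$ vanishes at $s_1$, and its derivative there is $\phi'(s_2)-\phi'(s_1)<0$. Such zeros are isolated, so there are only countably many of them over all $l$. Only countably many levels $t=\phi(s_1)$ can arise in this way, and therefore $N(t)\ge5$ almost everywhere.

Lemma 3 applies with $r=2$ and $\tilde h=h$. Under the hypothesis of Theorem 3(a), it yields (11). The coefficient of $e^{\lambda t/p}$ in (11) is $(e^{-\lambda b_2}+e^{-\lambda b_4})/p$. This is nonzero, because $a>0$ and $b_2<b_4$. The contradiction proves Theorem 3(a).

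**Step 3: A counterexample with three branches.** Let $2/q+1/p<1$. Choose $u>1/q$ and $d>1/p$ with $2u+d=1$, and set
$$s_1(x)=ux,\qquad s_3(x)=1-u+ux.$$
Define a continuous $1$-periodic function $g_0$ by
$$g_0(s_1(x))=\frac{1-x}{u}-1,\qquad g_0=-1\ \text{ on }[u,1-u],\qquad g_0(s_3(x))=\frac xu-1.$$
Then $u[g_0(s_1(x))+g_0(s_3(x))]=d$ for all $x\in[0,1]$. In particular, $g_0$ has mean zero.

Let $g$ be a real, $1$-periodic trigonometric polynomial of mean zero, let $a>0$, and put
$$H(s)=e^{-as}\int_0^sg(\tau)\,d\tau,\qquad h=H'.$$
Then $H(0)=H(1)=0$ and $h(s+1)=e^{-a}h(s)$. By taking $g$ uniformly close to $g_0$ and $a$ small, we make $h$ as close to $g_0$ on $[0,1]$ as we wish.

In that case $H$ is strictly decreasing on $[u,1-u]$. The function $F(x)=H(s_1(x))+H(s_3(x))$ has derivative close to $d$, and it increases from $H(1-u)$ to $H(u)$. The equation $H(s_2(x))=F(x)$ therefore defines a smooth decreasing bijection $s_2:[0,1]\to[u,1-u]$. Its derivative $F'/h(s_2)$ is close to $-d$.

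These three branches satisfy (13) with $P=1$, and $H(s_1)-H(s_2)+H(s_3)\equiv0$. By (14), the delay (12) gives
$$\int_k^{k+1}h(s)U(\phi(s))\,ds=0\qquad\text{for every input and every }k.\tag{17}$$

Take a minimal real realization $h(s)=v^\top e^{-As}B$. The pair $(A,B)$ is controllable. The eigenvalues of $A$ are simple and lie in $a+2\pi i\mathbb Z$, so $e^A=e^aI$. The derivative of $v^\top e^{-As}Z(s)$ is $h(s)U(\phi(s))$, so (17) proves Theorem 2(b).

**Step 4: A counterexample with five branches.** Let $3/q+2/p<1$. Choose $u>1/q$, $d>1/p$ and $\omega>0$ with $3u+2d+8\pi/\omega<1$. Take affine branches with slopes $u,-d,u,-d,u$, whose ranges are separated by gaps with lengths in $(0,2\pi/\omega]$. Then $s_5(1)<1$.

The gap before the $j$th range sets the phase of $z_j=e^{-i\omega s_j(x)}$ freely. Branches of the same parity have the same slope, so we can arrange that, for all $x$,
$$z_3=e^{2\pi i/3}z_1,\qquad z_4=-z_2,\qquad z_5=e^{4\pi i/3}z_1.$$
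Then (15) holds for $\lambda=i\omega$.

Since $z_3/z_5$ is not real, the derivative of the left side of (15) with respect to $(s_3,s_5)$ is an invertible real-linear map $\mathbb R^2\to\mathbb C$. Keep $s_1,s_2,s_4$ fixed and apply the implicit function theorem along the compact interval $x\in[0,1]$. For small $a>0$, it gives smooth $s_3,s_5$ that solve (15) for $\lambda=a+i\omega$ and are $C^1$-close to the affine ones.

The gaps, the bound $s_5(1)<1$, and (13) with $P=1$ all persist. Lemma 4, applied to $A=\begin{bmatrix}a&-\omega\\\omega&a\end{bmatrix}$, proves Theorem 3(b). ∎

### 4.1. Delays of unrestricted rate

For a given plant, a bound on reordering can replace the bound on the rate. We say that $D$ has *reordering depth at most* $\Delta>0$ if $\phi(s)<\phi(s')$ for almost every pair $(s,s')$ with $s'>s+\Delta$. The delays of [4] satisfy this for every $\Delta>0$. Every delay in Assumption 1 satisfies it for all $\Delta>\bar D$. Let $\Omega$ be the largest imaginary part of an eigenvalue of $A_+$.

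**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $D$ have reordering depth at most $\Delta$, where $\Omega\Delta<2\pi/3$. Then there are a period $T$ and profiles, computed at time $kT$ from the exact values of $D$ on $[kT,(k+1)T]$, for which (2)–(5) achieves (7). Stabilization can be impossible when $\Omega\Delta=2\pi/3$.*

**Corollary 2.** *Let Assumption 2 hold. If $\Omega=0$, the plant can be exponentially stabilized under all known delays satisfying Assumption 1. If $\Omega>0$, it is blocked by some positive, periodic $C^\infty$ delay.*

We use the following inequality, which is proved in the Appendix.

**Lemma 5.** *Let $H(s)=e^{-as}G(s)$, where $a\ge0$ and $G$ is a real trigonometric polynomial with frequencies in $[-\Omega,\Omega]$ and $G(0)=\sup|G|=1$. If $\Omega\Delta<2\pi/3$, then for some $x$,*
$$H(x)+H(x+\Delta)>\int_x^{x+\Delta}|H'|.$$

*Proof of Theorem 4.* We construct the profiles for $k=0$, with constants independent of $D$. The other periods follow by shifting.

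For $x>\bar D$, let $t=\operatorname{ess\,sup}_{s\le x}\phi(s)\in[x-\bar D,x]$. Put $I_x=(-\infty,t]$ if $\{s\le x:\phi(s)=t\}$ has positive measure, and $I_x=(-\infty,t)$ otherwise. This choice depends only on $\phi$ on $[x-\bar D,x]$. By the depth condition and Fubini's theorem, up to null sets,
$$(-\infty,x]\subset\phi^{-1}(I_x)\subset(-\infty,x+\Delta].$$

Fix a unit vector $v$, a nonzero component $h$ of $h_v$, and a primitive $H_0$ of $h$. For $f=\mathbf 1_{I_{x'}}-\mathbf 1_{I_x}$, we obtain
$$\int hf(\phi)=\Phi(x')-\Phi(x),\qquad\Phi(x):=H_0(x)+\int_x^{x+\Delta}h\,\mathbf 1_{I_x}(\phi).$$
The number $\Phi(x)$ lies in the closed interval $K_x$ with midpoint $\frac12[H_0(x)+H_0(x+\Delta)]$ and length $\int_x^{x+\Delta}|h|$. These intervals do not depend on $D$.

We claim that two of them are disjoint. Otherwise, being compact intervals, they have a common point $c_0$. Then $H=H_0-c_0$ satisfies
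$$|H(x)+H(x+\Delta)|\le\int_x^{x+\Delta}|H'|\qquad\text{for all }x>\bar D.$$
The limit of $H$ from Lemma 1 satisfies the same inequality for all real $x$. This contradicts Lemma 5.

The distance between the two disjoint intervals is a lower bound for $|\int hf(\phi)|$, and it depends continuously on $v$. By compactness of the unit sphere, finitely many pairs $(x,x')$ give (6) with a common $\gamma$. For large $T$, their profiles vanish outside $(0,T-\bar D)$. Theorem 1 gives (7). The final assertion is proved in Section 5. ∎

*Proof of Corollary 2.* The first statement follows from Theorem 4. For the second, let $\lambda=a+i\omega$ be an eigenvalue with $a\ge0$ and $\omega>0$. Writing $z_j=e^{-\lambda b_j}$, we first find $0=b_1<b_2<b_3$ with $\omega b_2<\pi$ and $z_1-z_2+z_3=0$.

If $a=0$, take $\omega b_2=\pi/3$ and $b_3=2b_2$. If $a>0$, define $b_3$ as a function of $b_2$ by $|z_3|=|z_2-1|$. As $b_2\downarrow0$, the argument of $z_2-1$ converges, while $\omega b_3$ tends continuously to infinity. Hence $z_3=z_2-1$ for some arbitrarily small $b_2$.

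Next take $b_4=b_5>b_3$ with $\omega(b_4-b_2)$ an odd multiple of $\pi$. Then $\kappa z_4=-z_2$ for some $\kappa>0$. The map $(s_j)\mapsto\sum(-1)^{j-1}e^{-\lambda s_j}$ from $\mathbb R^5$ to $\mathbb C$ vanishes at $(b_j)$. Its derivative there is onto, since $z_2/z_1$ is not real, and annihilates $(1,-1,1,-\kappa,\kappa)$.

The zero set therefore contains a smooth curve that leaves $(b_j)$ in this direction. A short arc just after $(b_j)$, reparametrized and translated in time, gives five branches satisfying (15). Lemma 4 applies with any $P>s_5(1)$. ∎

## 5. An explicit example

Consider the oscillator $\ddot y+\pi^2y=U(t-D(t))$. Let $D$ be the $1$-periodic triangle wave given on $[0,1]$ by
$$D(s)=2+s-X(s),\qquad X(s)=\begin{cases}3s,&0\le s\le1/3,\\2-3s,&1/3\le s\le2/3,\\3s-2,&2/3\le s\le1.\end{cases}$$
Then $\phi'=\pm3$, so (8) holds with $p=q=3$.

For $0<x<1$, the command issued at time $k-2+x$ arrives at the times $k+x/3$, $k+(2-x)/3$ and $k+(2+x)/3$, each with weight $1/3$. Since
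$$\cos\frac{\pi x}{3}+\cos\frac{\pi(2-x)}{3}+\cos\frac{\pi(2+x)}{3}=0,$$
we have $\int_k^{k+1}\cos(\pi s)\,U(\phi(s))\,ds=0$ for every input. The integrand is the derivative of $\dot y\cos\pi s+\pi y\sin\pi s$. Consequently,
$$\dot y(k)=(-1)^k\dot y(0)\qquad\text{for every input and every }k\ge0.$$
This proves Theorem 2(c).

Now let $s<s'$ with $\phi(s')\le\phi(s)$, and discard the countably many times at which $\phi$ is an integer. Then $s$ and $s'$ lie in the same period, which we may take to be $[0,1]$. There $s\ge X(s)/3$ and $s'\le(2+X(s'))/3$, so $s'-s\le2/3$. The reordering depth is thus at most $\Delta=2/3$, and $\Omega\Delta=2\pi/3$. This completes the proof of Theorem 4.

By contrast, the plant simulated in [4] has the real eigenvalues $1\pm\sqrt2$. By Corollary 2, it can be stabilized under every bounded, known input delay.

## 6. Conclusion

We determined the exact range of rates under which a bounded, Lipschitz, known input delay can be compensated for all stabilizable and detectable linear plants. The limit is set by cancellation among repeated deliveries, and it lies well beyond the point where the prediction horizon stops being single valued. We also found the exact range for fully actuated plants without undamped oscillations, and an optimal constant for the reordering depth.

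The preview length, overshoot and forecast tolerance come from compactness arguments, and we have no explicit bounds on them. The order of the plant in Theorem 2(b) depends on $(p,q)$. The exact symmetric rate limit for a fixed order $n\ge2$, which by our results lies between $3$ and $4$, remains open.

## Appendix. Proof of Lemma 5

After enlarging $\Omega$ slightly and rescaling time, we may assume $\Omega=1$ and $\Delta<2\pi/3$.

The Bernstein–Szegő inequality [12, Section 11.4] states that an entire function $G$ of exponential type at most one, real and bounded by one on $\mathbb R$, satisfies $G'^2+G^2\le1$ there. Hence $\arccos G$ is $1$-Lipschitz. Since $G(0)=1$,
$$G(s)\ge\cos s,\qquad|G'(s)|\le|\sin s|\qquad\text{for }|s|\le\pi/2.\tag{18}$$

For $\alpha,\beta\ge0$ we have
$$H(-\alpha)+H(\beta)-\int_{-\alpha}^\beta|H'|=2Q,\qquad Q:=H(\beta)-\int_{-\alpha}^\beta(H')^+.$$
It suffices to find $\alpha,\beta$ with $\alpha+\beta=\Delta$ and $Q>0$.

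*Right of the origin.* Let $0\le s\le\beta<\pi/2$. By (18),
$$G(s)\ge\cos s\ge(\pi/2-s)\sin s\ge(\beta-s)|G'(s)|.$$
Since $H'=e^{-as}(G'-aG)$ and $1-a(\beta-s)\le e^{-a(\beta-s)}$, it follows that $(H')^+\le e^{-a\beta}(G')^+$. Therefore
$$H(\beta)-\int_0^\beta(H')^+\ge e^{-a\beta}\Bigl(1-\int_0^\beta(G')^-\Bigr)\ge e^{-a\beta}\cos\beta.\tag{19}$$

*Left of the origin.* On $[-\pi/2,0]$, (18) gives $H'\le(e^{-as}\cos s)'$. Put $\vartheta=\arctan a$. The right side is nonpositive on $[-\vartheta,0]$ and nonnegative on $[-\pi/2,-\vartheta]$.

If $\vartheta\ge\pi/6$, take $\alpha=\Delta/4$ and $\beta=3\Delta/4$. Then $(H')^+=0$ on $[-\alpha,0]$, and (19) gives $Q>0$.

If $\vartheta<\pi/6$, take $\alpha=\beta=\Delta/2<\pi/3$. Then
$$\int_{-\alpha}^0(H')^+\le\int_{-\pi/3}^{-\vartheta}(e^{-as}\cos s)'\,ds=e^{a\vartheta}\cos\vartheta-\tfrac12e^{\pi a/3}.$$
Together with (19), this gives $Q>\cosh(\pi a/3)-e^{a\vartheta}\cos\vartheta$. Moreover,
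$$\ln(e^{a\vartheta}\cos\vartheta)=\int_0^a\arctan\tau\,d\tau\le\frac{a^2}{2}\le\frac16.$$
By convexity of the exponential, and because $6(e^{1/6}-1)<1.09<\pi^2/9$,
$$e^{a\vartheta}\cos\vartheta\le1+6(e^{1/6}-1)\frac{a^2}{2}\le1+\frac{\pi^2a^2}{18}\le\cosh\frac{\pi a}{3}.$$
Hence $Q>0$. ∎
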